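\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\order}[1]{\mathbf{O}\left(#1\right)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Jcl}{J_{\mathrm{cl}}}
\newcommand{\JSR}{J^{\mathrm{SR}}}
\renewcommand{\qedsymbol}{$\diamond$}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\title{Long-horizon loss of optimality for nonlinear systems\\ with unstable hidden modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-reflective model predictive control rests on a trace formula for the expected loss of optimality that is caused by noise of size $\gamma$. The formula was derived for a fixed horizon $N$, on which the loss is $\mathbf O(\gamma^2)$. This paper determines the loss on long horizons for smooth nonlinear systems that are regulated to a steady state at which they need not be detectable. We assume a stabilizable linearization without unobservable eigenvalues on the unit circle, a tracking cost with quadratic growth, and bounded independent noise with densities of bounded variation. The answer depends on the order $d$ in the input at which all unstable modes become visible in the output. If $1 \le d < \infty$, $\gamma$ is small, and $N$ exceeds a multiple of $\log(1/\gamma)$, then the least expected loss over all causal controllers equals $N\gamma^{2/(d+1)}$ up to constant factors. The minimum of the nominal cost plus the trace formula, with weights taken at the steady state, has the same order. No structure is imposed on the nonlinearities, and every finite order $d$ occurs for a bilinear system.
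\end{abstract}

\section{Introduction}

Output-feedback model predictive control (MPC) usually treats a state estimate as if it were the true state~\cite{RM}. For nonlinear systems, this ignores the influence of the input on the quality of later estimates, which is the subject of dual control~\cite{Feldbaum}. Houska, Telen, Logist, and Van Impe~\cite{HTLV} have quantified the price of inexact estimates. Their main result~\cite[Theorem~6.3]{HTLV} concerns certainty equivalent MPC with an extended Kalman filter (EKF), a fixed horizon $N$, and noise of size $\gamma$. It expands the expected loss of the $k$-th decision as
\begin{equation}
\label{eq:source}
\tfrac12 \Tr(\Phi_k \Sigma_k) + \order{\gamma^3} ,
\end{equation}
where $\Sigma_k$ is the variance of the filter and the weight $\Phi_k$ comes from a backward Riccati recursion. Self-reflective MPC adds these traces to the nominal cost and minimizes the sum. A real-time algorithm for it is given in~\cite{FH}.

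The constants in~\eqref{eq:source} depend on $N$, and~\cite[Remark~5.1]{HTLV} points out that the underlying filter estimates fail on infinite horizons without observability assumptions. However, the example that motivates self-reflective MPC has an unstable mode that cannot be observed at the target. For such a system, the variance at the target grows exponentially in time. The expansion then says neither how large the unavoidable loss is in sustained operation, nor whether the trace formula still predicts it.

Related work approaches these questions from several sides. Small-noise expansions go back to Fleming~\cite{Fleming}. Messerer, Baumg\"artner, Lucia, and Diehl~\cite{MBLD} prove fourth order suboptimality of nominal MPC, for measured states and a fixed horizon. Coron~\cite{Coron} and Shim and Teel~\cite{ST} stabilize systems that are not uniformly observable by alternating between observation and control phases, and unobservable targets are studied further in~\cite{BGSS}. These articles do not determine the best possible dependence on the noise level. For linear dynamics with bilinear observations, the failure of the separation principle is shown in~\cite{Sattar}, and a controller that plans with the filter variance is proposed in~\cite{Cao}. In the scalar, open-loop stable case,~\cite{MZ} finds gaps between certainty equivalent and optimal control that grow linearly in $N$. Conditions on the information rate that is needed to stabilize linear dynamics through nonlinear sensors are given in~\cite{Li}. Finally, regret bounds in adaptive control~\cite{Gradina,ZS} use the fact that a cheap controller collects little information. None of these works gives the order of the optimal loss for a general nonlinear system that is undetectable at its target.

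\subsection{Contribution}

Sections~\ref{sec:prelim} and~\ref{sec:example} introduce the setting and an example. Throughout, the system is smooth, has a stabilizable linearization, and starts within distance $\gamma$ of the target. The cost grows at least quadratically, and the noise is bounded and has densities of bounded variation. Section~\ref{sec:mpc} makes the dependence of the remainder in~\eqref{eq:source} on the horizon explicit. Section~\ref{sec:order} defines the \emph{order of detectability} $d$, which is zero exactly if the linearization is detectable.

The main results are Theorems~\ref{thm:loss} and~\ref{thm:sr}. Suppose that no unobservable eigenvalue lies on the unit circle and that $1 \le d < \infty$. Then, for small $\gamma$ and all $N \ge c_0 \log(1/\gamma)$,
\begin{equation}
\label{eq:main}
\inf_{\text{causal controllers}} \E\{\text{loss}\}
\;\asymp\; N \gamma^{\frac{2}{d+1}} \;\asymp\;
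\inf_{\text{trajectories}} \Big\{ \text{nominal cost} + \tfrac12 \sum_{k=0}^{N-1} \Tr(\Phi_k\Sigma_k) \Big\} ,
\end{equation}
with constants that depend neither on $N$ nor on $\gamma$. Here $\Sigma_k$ is propagated along the trajectory, while $\Phi_k$ is evaluated at the steady state. Thus, the trace formula gives the correct order of the optimal dual control loss on arbitrarily long horizons, however high the order of detectability is. Section~\ref{sec:case} shows that all exponents $1,\frac23,\frac12,\ldots$ occur, and Section~\ref{sec:concl} concludes the paper.

The upper bound combines the alternating phases of~\cite{Coron,ST} with truncated Taylor expansions, as in Carleman linearization~\cite{Brockett}, and with Sontag's idea of a single input that determines the final state~\cite{Sontag}. The lower bound uses the integration by parts behind weighted van Trees inequalities~\cite{BMZ,GL}, and it bounds information by cost as in~\cite{ZS}. The main new ingredient is Lemma~\ref{lem:hidden}, which constructs an almost invisible, exponentially growing perturbation along every small trajectory.

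The constant factors in~\eqref{eq:main} are not determined. The order is attained by an explicit periodic controller, and no claim is made about the closed loop of the receding horizon scheme from~\cite{HTLV}.

\subsection{Notation}

The Euclidean and spectral norms are denoted by $|\cdot|$, and $M^\dagger$ is the pseudo-inverse of $M$. We write $|\xi|_M^2 = \xi^\tr M \xi$ and $z = (x,u)$. Components of vectors are written as $x^{(i)}$. A matrix is called stable if its spectral radius is less than one. The relation $a \lesssim b$ means $a \le cb$ for a constant $c$, and $a \asymp b$ means $a \lesssim b \lesssim a$. These constants, like those in $\order{\cdot}$, may depend on the system, the cost, the normalized noise distributions, and $d$. They never depend on $\gamma$, the horizon, the time index, or the choice of a causal controller.

\section{Preliminaries}
\label{sec:prelim}

We consider systems of the form
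\begin{equation}
\label{eq:system}
x_{k+1} = f(x_k,u_k) + w_k , \qquad \eta_k = h(x_k) + v_k ,
\end{equation}
with state $x_k \in \R^{n_x}$, measurement $\eta_k$, stage cost $l$, and terminal cost $m$. The input lies in a closed set $\mathbb U \subseteq \R^{n_u}$ that contains a neighborhood of the origin. The Jacobians $\partial_x f$, $\partial_u f$, and $\partial_x h$ at the origin are denoted by $A$, $B$, and $C$. Along a trajectory, we write $A_k = \partial_x f(z_k)$ and $C_k = \partial_x h(x_k)$. The following two assumptions hold throughout the paper.

\begin{assumption}
\label{ass:system}
The functions $f,h,l$, and $m$ are infinitely differentiable and vanish at the origin. The pair $(A,B)$ is stabilizable. We have $l(x,u) \gtrsim |x|^2+|u|^2$ and $m(x) \gtrsim |x|^2$ for all $x$ and all $u \in \mathbb U$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
The random variables $x_0, w_0, v_0, w_1, v_1, \ldots$ are independent. The distributions of $x_0/\gamma$, $w_k/\gamma$, and $v_k/\gamma$ do not depend on $k$ or $\gamma$. They have mean zero, support in the unit ball, and densities of bounded variation.
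\end{assumption}

Uniform and truncated Gaussian distributions on a ball are admissible. The variances of $x_0$, $w_k$, and $v_k$ are denoted by $\Sigma_0$, $W$, and $V$. Each is $\gamma^2$ times a fixed positive definite matrix. We fix a matrix $K$ for which $A+BK$ is stable.

A \emph{causal controller} chooses $u_k \in \mathbb U$ as a measurable function of $\eta_0,\ldots,\eta_k$ and, possibly, of an independent random seed. Its cost is
\[
\Jcl = \sum_{k=0}^{N-1} l(x_k,u_k) + m(x_N) .
\]
As in~\cite{HTLV}, it is compared with the least cost $J^*$ that is possible if $x_0$ and all disturbances are known in advance. The loss of optimality and its least expected value are
\[
\Delta^* = \Jcl - J^* \qquad \text{and} \qquad \mathcal D_N = \inf_{\text{causal controllers}} \E\{\Delta^*\} .
\]
For small $\gamma$, the state feedback $u_k = Kx_k$ keeps $|z_k| \lesssim \gamma$. Hence
\begin{equation}
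\label{eq:Jstar}
0 \le J^* \lesssim N\gamma^2 .
\end{equation}

\section{Motivating Example}
\label{sec:example}

The example of~\cite[Section~3]{HTLV} is given, for a step size $\beta \in (0,1)$, by
\begin{equation}
\label{eq:example}
f(x,u) = \begin{pmatrix} (1+\beta) x^{(1)} + \beta u^{(1)} \\ (1-\beta) x^{(2)} + \beta u^{(2)} (1 + x^{(1)}) \end{pmatrix} , \qquad h(x) = x^{(2)} .
\end{equation}
The unstable state $x^{(1)}$ reaches the output only through its product with $u^{(2)}$. Heuristically, an excitation of amplitude $b$ costs $b^2$ per step and leaves an estimation error of size $\gamma/b$. The best compromise then costs $\gamma$ per step. If $d$ factors of the input are needed, the error is $\gamma/b^d$, and the compromise is $b = \gamma^{1/(d+1)}$.

This reasoning does not carry over to general systems by linearization. At the compromise, the estimation error is as large as the excitation. For $d \ge 2$, its square is much larger than $\gamma$, so the neglected terms exceed the noise. Moreover, an adaptive controller could try to use one unstable mode to amplify the signal of another. The results below show that neither effect changes the order.

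\section{Model Predictive Control and State Estimation}
\label{sec:mpc}

This section recalls the ingredients of~\eqref{eq:source} and shows how far a perturbation argument extends it. Let $J_k(x)$ be the optimal noise-free cost from state $x$ at time $k$, and let $\mu_k(x)$ be the first input of a minimizer. At the steady state, the backward recursion of~\cite{HTLV} starts from $P_N = \nabla^2 m(0)$ and reads
\begin{equation}
\label{eq:backward}
\begin{aligned}
G_k &= l_{uu} + B^\tr P_{k+1} B , & K_k &= -G_k^{-1} (l_{ux} + B^\tr P_{k+1} A) , \\
\Phi_k &= K_k^\tr G_k K_k , & P_k &= l_{xx} + A^\tr P_{k+1} A - \Phi_k ,
\end{aligned}
\end{equation}
where the second derivatives of $l$ are taken at the origin. By Assumption~\ref{ass:system}, all these matrices are uniformly bounded, and $P_k$ is uniformly positive definite. Since $x^\tr P_k x$ is a Lyapunov function, the system $x_{k+1} = (A+BK_k)x_k$ is uniformly exponentially stable.

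Along a noise-free trajectory, the variance of the EKF is given by
\begin{equation}
\label{eq:forward}
\Sigma_{k+1} = A_k \left( \Sigma_k^{-1} + C_k^\tr V^{-1} C_k \right)^{-1} A_k^\tr + W .
\end{equation}
We use two classical properties of this recursion~\cite{AM,RM}. First, $\Sigma_k$ is the least error variance of any linear estimate of the state of the linearized system from the measurements before time $k$. Second, the arrival cost formula gives, for all vectors $\xi$ and $\xi'$,
\begin{equation}
\label{eq:arrival}
|\xi'|^2_{\Sigma_{k+1}^{-1}} \le |\xi|^2_{\Sigma_k^{-1}} + |C_k \xi|^2_{V^{-1}} + |\xi' - A_k \xi|^2_{W^{-1}} .
\end{equation}

Let $\Sigma_k^\circ$ solve~\eqref{eq:forward} at the steady state. The gains $L_k = \Sigma_k^\circ C^\tr (C\Sigma_k^\circ C^\tr + V)^{-1}$ do not depend on $\gamma$. Certainty equivalent MPC with this filter starts from $y_0 = 0$ and sets
\[
u_k = \mu_k(y_k) , \qquad y_k^+ = y_k + L_k(\eta_k - h(y_k)) , \qquad y_{k+1} = f(y_k^+,u_k) .
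\]
We measure the loss of its $k$-th decision by $\Delta_k = l(z_k) + J_{k+1}(f(z_k)) - J_k(x_k)$. This is the stage loss of~\cite{HTLV} with the future disturbances set to zero. Let $\Gamma_k \ge 1$ be the largest norm that the errors $e_j = x_j - y_j$ and $e_j^+ = x_j - y_j^+$, $j \le k$, can have for the linearized system if $x_0$ and all noise terms have norm at most one.

\begin{proposition}
\label{prop:short}
Under Assumptions~\ref{ass:system} and~\ref{ass:noise}, there is a constant $c>0$ such that the above controller satisfies
\[
\E\{\Delta_k\} = \tfrac12 \Tr(\Phi_k \Sigma_k^\circ) + \order{\gamma^3 \Gamma_k^4}
\]
for all $N$ and all $k<N$ with $\gamma \Gamma_k^2 \le c$.
\end{proposition}

\begin{proof}
In the problem that defines $J_k(x)$, substitute $u_j = Kx_j + \nu_j$. As $A+BK$ is stable, the contraction principle in $\ell^2$ shows that the cost is a smooth function of $(x,\nu)$ on a ball. The radius and the bounds on the first three derivatives do not depend on the horizon. By Assumption~\ref{ass:system}, the cost is $\gtrsim |x|^2 + \|\nu\|_{\ell^2}^2$ for all admissible inputs. Thus its Hessian at the origin is uniformly positive definite, and comparison with $\nu=0$ shows that the minimizer has norm $\order{|x|}$. Expanding the stationarity condition and the cost gives
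\[
\mu_k(x) = K_k x + \order{|x|^2} , \qquad J_k(x) = \tfrac12 x^\tr P_k x + \order{|x|^3}
\]
for small $x$. Consequently, $\Delta_k = \frac12 |u_k - K_k x_k|^2_{G_k} + \order{|z_k|^3}$.

The closed loop can now be written as
\begin{align*}
u_j &= K_j(x_j - e_j) + r_j^1 , & e_j^+ &= e_j - L_j(Ce_j + v_j + r_j^2) , \\
x_{j+1} &= Ax_j + Bu_j + w_j + r_j^3 , & e_{j+1} &= Ae_j^+ + w_j + r_j^4 .
\end{align*}
Each remainder $r_j^i$ is quadratically small in those variables of stage $j$ that are computed before it. As long as all remainders are bounded by $\gamma$, all variables are $\order{\gamma\Gamma_k}$. The next remainder is then $\order{\gamma^2\Gamma_k^2}$, which is at most $\gamma$ if $c$ is small. By induction, these bounds hold up to time $k$. By linearity, the variables differ by $\order{\gamma^2\Gamma_k^3}$ from those of the loop without remainders. If $e_k^\circ$ is the error in that loop, we obtain $\Delta_k = \frac12 |e_k^\circ|^2_{\Phi_k} + \order{\gamma^3\Gamma_k^4}$. Finally, $e_k^\circ$ has mean zero and variance $\Sigma_k^\circ$.
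\end{proof}

An initial error in an unobservable mode is never corrected. If such a mode is exponentially unstable, $\Gamma_k$ grows exponentially, and Proposition~\ref{prop:short} covers only times $k \lesssim \log(1/\gamma)$. The rest of the paper concerns longer horizons.

\section{Order of Detectability}
\label{sec:order}

For a finite, possibly empty, input sequence $\mathbf u$, let $\phi(x,\mathbf u)$ be the state that the noise-free system reaches from $x$, and put $H(x,\mathbf u) = h(\phi(x,\mathbf u))$. For a multi-index $\alpha$, the components of the function
\[
H_\alpha(x) = \partial_{\mathbf u}^\alpha H(x,0)
\]
are called \emph{output coefficients of order} $|\alpha|$. Sequences of all lengths are allowed. We define
\[
\mathcal N_j = \left\{ \xi \in \R^{n_x} \;\middle|\; \partial_x g(0)\, \xi = 0 \text{ for all output coefficients $g$ of order less than $j$} \right\} .
\]
Thus, $\mathcal N_j$ consists of the directions whose effect on every output is $\order{|\mathbf u|^j}$. These subspaces decrease with $j$, and $\mathcal N_1$ is the unobservable subspace of $(A,C)$. They are invariant under $A$, because $\partial_x H(0,(0,\mathbf u)) = \partial_x H(0,\mathbf u) A$. Let $\varrho_j$ be the spectral radius of $A$ on $\mathcal N_j$, with $\varrho_j = 0$ if $\mathcal N_j = \{0\}$.

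The \emph{order of detectability} is the smallest integer $d \ge 0$ with $\varrho_{d+1} < 1$. It is infinite if there is no such integer. It does not change under smooth transformations of the state.

The definition refers to many experiments from the same initial state, whereas a controller can perform only one. The first lemma shows that one experiment is enough. For a sequence $\mathbf a = (a_0,\ldots,a_{q-1})$, let $Z(x,b)$ collect the noise-free outputs at the times $0,\ldots,q-1$ for the initial state $x$ and the inputs $b\mathbf a$.

\begin{lemma}
\label{lem:pulse}
Let $d \ge 0$ be an integer, and let $\Pi$ be the orthogonal projector onto $\mathcal N_{d+1}^\perp$. There are a sequence $\mathbf a$ of length $q \ge 1$ with $\sum_{i<q} A^{q-1-i}Ba_i = 0$ and matrices $Y_b$ such that, for $0 < b \le 1$ and $|x| \le b$,
\begin{equation}
\label{eq:pulse}
|Y_b| \lesssim b^{-d} \qquad \text{and} \qquad Y_b \, \partial_x Z(x,b) = \Pi A^q + \order{b} .
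\end{equation}
\end{lemma}

\begin{proof}
For a smooth function of $(x,b)$, let $[\,\cdot\,]$ denote its Taylor polynomial of total degree $d+1$ at the origin. Let $\mathcal V_{\mathbf a}$ be the real span of the components of $[Z]$. The dimension of $\mathcal V_{\mathbf a}$ is bounded, so we can choose $\mathbf a$ such that it is maximal. Appending inputs to $\mathbf a$ then leaves $\mathcal V_{\mathbf a}$ unchanged. Every reachable state of $(A,B)$ can be steered to zero. After appending suitable inputs, we may therefore assume that $\sum_{i<q} A^{q-1-i}Ba_i = 0$.

By maximality, the components of $[H(\phi(x,b\mathbf a), b\mathbf a')]$ lie in $\mathcal V_{\mathbf a}$ for every sequence $\mathbf a'$. This expression is a polynomial in $\mathbf a'$ with the coefficients $[b^{|\alpha|} H_\alpha(\phi(x,b\mathbf a))]/\alpha!$, whose components must therefore lie in $\mathcal V_{\mathbf a}$, too. Hence, for each output coefficient $g$ of order $j \le d$, there is a constant row vector $Y_g$ such that
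\[
Y_g Z(x,b) - b^j g(\phi(x,b\mathbf a))
\]
has no Taylor terms of degree less than $d+2$. Its derivative with respect to $x$ is $\order{b^{d+1}}$ for $|x| \le b$. Division by $b^j$ yields
\[
b^{-j} Y_g \, \partial_x Z(x,b) = \partial_x g(0) A^q + \order{b} .
\]
Each row of $\Pi$ is a finite linear combination of such rows $\partial_x g(0)$. The same combinations of the rows $b^{-j}Y_g$ form $Y_b$.
\end{proof}

The second lemma goes in the opposite direction. Let $d \ge 1$ be an integer with $\varrho_d > 1$. Let $\Pi_+$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one, and let $\Pi_- = I - \Pi_+$. Negative powers of $A$ are taken on the range of $\Pi_+$. We fix a unit vector $\theta \in \mathcal N_d$ with $\Pi_+\theta = \theta$. We also fix $\omega > 1$ so close to one that $\kappa = \omega^{d+2}$ is smaller than the moduli of all these eigenvalues and that $\kappa^2(A+BK)$ is stable. Put
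\begin{equation}
\label{eq:scales}
b = \gamma^{\frac1{d+1}} , \qquad n = \left\lceil \frac{\log(1/\gamma)}{\log \kappa} \right\rceil , \qquad b_k = \omega^{n-k} b \quad (0 \le k \le n) .
\end{equation}
Then $\kappa^{-n} \le \gamma \le b^d$ for $\gamma \le 1$. Moreover, $b_0 \le \omega \gamma^{\frac1{d+1} - \frac1{d+2}}$ tends to zero with $\gamma$. For sequences of length $n$, we use the norm $\|z\| = \max_{k<n} |z_k|/b_k$.

\begin{lemma}
\label{lem:hidden}
Let $d \ge 1$ and $\varrho_d>1$. There is a $\delta_0>0$ such that, for all small $\gamma$, there is a smooth map $(z_0,\ldots,z_{n-1}) \mapsto (\xi_0,\ldots,\xi_n)$ on the set $\|z\| < \delta_0$ with the following properties.
\begin{enumerate}
\item We have $|\xi_k - A^{k-n}\theta| \lesssim \kappa^{k-n}\|z\|$, $|\xi_k| \lesssim \kappa^{k-n}$, and $|\partial \xi_k/\partial x_j| \lesssim \kappa^{k-n}/b$. In particular, $|\xi_0| \lesssim b^d$.
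\item There are numbers $r_k$, independent of $z$, with $\sum_{k<n} r_k \lesssim b^d$, such that
\[
|\xi_{k+1} - A_k \xi_k| + |C_k \xi_k| \le r_k \qquad (0 \le k < n)
\]
whenever $|x_{j+1} - f(z_j)| \le 2\gamma$ for all $j < n-1$.
\end{enumerate}
\end{lemma}

Propagating a vector of $\mathcal N_d$ forward does not prove this lemma, because the vector can excite faster modes during the $n$ steps. The proof selects a solution that decays backward in time and uses a dimension count to show that it is invisible.

\begin{proof}
\emph{Step 1: Formal trajectories.} Let $\mathcal R = \R[t]/(t^d)$ be the ring of polynomials truncated at degree $d-1$. Smooth functions are applied to vectors over $\mathcal R$ without constant term by Taylor expansion at the origin. Put $\nu_k = u_k - Kx_k$, so that $\|\nu\| \lesssim \|z\|$, and define
\[
X_0 = 0 , \qquad U_k = KX_k + t\nu_k/b , \qquad X_{k+1} = f(X_k,U_k) , \qquad \hat A_k = \partial_x f(X_k,U_k) .
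\]
For a vector or matrix $\varphi = \sum_{i<d} \varphi_i t^i$, let $|\varphi|_k = \sum_{i<d} |\varphi_i| \, \omega^{-i(n-k)}$. These norms are submultiplicative and satisfy
\begin{equation}
\label{eq:norms}
|\varphi|_k \le |\varphi|_{k+1} \le \omega^d |\varphi|_k , \qquad |t\nu_k/b|_k \le \|\nu\| .
\end{equation}
The recursion for $X_k$ has the linear part $A+BK$, and its other terms are the forcing $Bt\nu_k/b$ and a fixed polynomial of order at least two in $(X_k, t\nu_k/b)$. Since $\omega^d(A+BK)$ is stable, the contraction principle applies in the norm $\max_k |X_k|_k$, uniformly in $n$. Hence, on a fixed ball of the norm $\|\nu\|$, the sequences $X_k$ and $\hat A_k - A$ are smooth functions of $\nu$ with uniformly bounded derivative. They vanish for $\nu = 0$.

\emph{Step 2: Invisible solutions.} Choose finitely many output coefficients $g_\ell$ of orders $j_\ell < d$ such that, for each $j \le d$, the space $\mathcal N_j$ is the common kernel of the rows $\partial_x g_\ell(0)$ with $j_\ell < j$. We include the components of $h$, with order zero. Let $\mathcal G(X)$ be the matrix over $\mathcal R$ with the rows $t^{j_\ell} \partial_x g_\ell(X)$. Comparing coefficients gives
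\[
\mathcal I := \ker \mathcal G(0) = \Big\{ \sum_{i<d} t^i \zeta_i \;\Big|\; \zeta_i \in \mathcal N_{d-i} \Big\} .
\]
We claim that the solutions of $\Xi_{k+1} = \hat A_k \Xi_k$ satisfy
\begin{equation}
\label{eq:invisible}
\Xi_0 \in \mathcal I \quad \Longrightarrow \quad \mathcal G(X_k)\, \Xi_k = 0 \quad \text{for all } k \le n .
\end{equation}
It suffices to consider $\Xi_0 = t^i \zeta$ with $\zeta \in \mathcal N_{d-i}$. A derivative of order $p$ of $g_\ell(\phi(x,\mathbf u))$ with respect to $\mathbf u$, taken at $\mathbf u = 0$, is an output coefficient of order $j_\ell + p$. Therefore the function
\[
\mathbf u \mapsto \partial_x \big( g_\ell(\phi(x,\mathbf u)) \big) \big|_{x=0} \, \zeta
\]
has no Taylor terms of degree less than $d-i-j_\ell$. By the chain rule, its value at $(U_0,\ldots,U_{k-1})$ is $\partial_x g_\ell(X_k) \hat A_{k-1} \cdots \hat A_0 \zeta$. The $U_j$ have no constant terms, so this value vanishes after multiplication by $t^{i+j_\ell}$. This proves~\eqref{eq:invisible}.

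\emph{Step 3: Solutions that decay backward.} For $\Theta \in \Pi_+ \mathcal R^{n_x}$, consider the boundary value problem
\begin{equation}
\label{eq:bvp}
\Xi_{k+1} = \hat A_k \Xi_k , \qquad \Pi_- \Xi_0 = 0 , \qquad \Pi_+ \Xi_n = \Theta .
\end{equation}
With $F_j = (\hat A_j - A)\Xi_j$, it is equivalent to the Lyapunov--Perron equation
\[
\Xi_k = A^{k-n}\Theta + \sum_{j=0}^{k-1} A^{k-1-j} \Pi_- F_j - \sum_{j=k}^{n-1} A^{k-1-j} \Pi_+ F_j .
\]
We use the norm $\max_k \kappa^{n-k} |\Xi_k|_k$. By~\eqref{eq:norms}, the two sums are operators on $F$ whose norms are at most
\[
\sum_{i \ge 1} |A^{i-1}\Pi_-| \, (\omega^d/\kappa)^i \qquad \text{and} \qquad \sum_{i \ge 0} |A^{-1-i}\Pi_+| \, \kappa^i .
\]
The first series converges because $|A^i\Pi_-|$ grows at most polynomially, and the second by the choice of $\kappa$. For small $\|\nu\|$, a Neumann series thus gives a unique solution of~\eqref{eq:bvp}. The solution operator and its derivative with respect to $\nu$ are bounded uniformly in $n$.

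\emph{Step 4: A dimension count.} Let $M(\nu)$ be the real linear map $\Theta \mapsto \mathcal G(X_n)\Xi_n$. It acts between fixed finite-dimensional spaces and has a uniformly bounded derivative with respect to $\nu$. The map $M(0)$ is the restriction of $\mathcal G(0)$, so it does not depend on $\gamma$. Its kernel is $\mathcal I_+ = \mathcal I \cap \Pi_+\mathcal R^{n_x}$, which contains $\theta$.

Every forward solution with $\Xi_0 \in \mathcal I_+$ solves~\eqref{eq:bvp} for $\Theta = \Pi_+\Xi_n$. By uniqueness, the map $\Xi_0 \mapsto \Theta$ is injective. By~\eqref{eq:invisible}, its image $\mathcal S(\nu)$ lies in $\ker M(\nu)$. On the other hand,
\[
T(\nu) = I + M(0)^\dagger \big( M(\nu) - M(0) \big)
\]
is invertible for small $\|\nu\|$. On $\ker M(\nu)$ it agrees with $I - M(0)^\dagger M(0)$, so it maps this kernel injectively into $\mathcal I_+$. Since $\dim \mathcal S(\nu) = \dim \mathcal I_+$, we conclude that
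\[
\mathcal S(\nu) = \ker M(\nu) = T(\nu)^{-1} \mathcal I_+ .
\]
Let $\Xi$ be the solution of~\eqref{eq:bvp} for $\Theta = T(\nu)^{-1}\theta$. It starts in $\mathcal I_+$, so~\eqref{eq:invisible} gives $\partial_x h(X_k)\Xi_k = 0$ for all $k$. It equals $A^{k-n}\theta$ for $\nu=0$, and it is smooth in $\nu$ with a uniformly bounded derivative in the norm of Step~3.

\emph{Step 5: Evaluation.} Let $\xi_k$ and $\bar x_k$ be the values of the polynomials $\Xi_k$ and $X_k$ at $t=b$. For any $\varphi$, we have $|\varphi_i| b^i \le |\varphi|_k \, b_k^i$, and $b_k \le 1$ for small $\gamma$. This gives the first statement, since $b_j \ge b$, as well as $|\bar x_k| \lesssim b_k$. It also shows that the terms of degree at least $d$, which are discarded in $\mathcal R$, carry a factor $\order{b_k^d}$. With $\bar z_k = (\bar x_k, K\bar x_k + \nu_k)$, we obtain
\[
|\bar x_{k+1} - f(\bar z_k)| \lesssim b_k^d , \qquad
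|\xi_{k+1} - \partial_x f(\bar z_k)\xi_k| + |\partial_x h(\bar x_k)\xi_k| \lesssim \kappa^{k-n} b_k^d .
\]
Now let $|x_{j+1} - f(z_j)| \le 2\gamma$ for $j<n-1$. Both $x_k$ and $\bar x_k$ follow the maps $x \mapsto f(x,Kx+\nu_k)$ up to errors $\order{b_k^d}$, and all points are $\order{b_0}$. For small $\gamma$, these maps contract by the factor $\kappa^{-2}$ in a suitable norm. As $\omega^d < \kappa^2$, it follows that $|z_k - \bar z_k| \lesssim \kappa^{-2k} + b_k^d$. The second statement therefore holds with $r_k$ equal to a constant multiple of $\kappa^{k-n}(b_k^d + \kappa^{-2k})$. Indeed, $\omega^d<\kappa$ implies $\sum_k r_k \lesssim b^d + \kappa^{-n} \lesssim b^d$.
\end{proof}

\section{Expected Loss of Optimality}
\label{sec:loss}

This section turns the two lemmas into matching bounds on the loss. We begin with the controller. Let $\varrho_{d+1}<1$, and take $\mathbf a$, $q$, $\Pi$, and $Y_b$ from Lemma~\ref{lem:pulse}. The range of $I-\Pi$ is $\mathcal N_{d+1}$, on which $A$ is stable. We can thus fix a period $\tau > q$ such that
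\begin{equation}
\label{eq:period}
\left| A^{\tau-q}(I-\Pi)A^q \right| \le \tfrac12 \qquad \text{and} \qquad \left| (A+BK)^{\tau-q}A^q \right| \le \tfrac12 .
\end{equation}
Given an amplitude $b$, the controller starts with $s=0$ and $y_0=0$ and repeats the following steps.
\begin{enumerate}
\item Apply the inputs $b\mathbf a$ at the times $s,\ldots,s+q-1$, and collect the measurements at these times in a vector $\boldsymbol\eta$.
\item Set $y_{s+q} = (I-\Pi)A^q y_s + Y_b \left( \boldsymbol\eta - Z(0,b) \right)$.
\item For $s+q \le k < s+\tau$, apply $u_k = Ky_k$ and set $y_{k+1} = (A+BK)y_k$.
\item Replace $s$ by $s+\tau$.
\end{enumerate}
An input outside $\mathbb U$ would be replaced by zero. The next lemma shows that this does not happen.

\begin{lemma}
\label{lem:controller}
Let $d \ge 0$ and $\varrho_{d+1}<1$. There is a constant $\Lambda$ such that, for small $\gamma$, the above controller with $b = \Lambda\gamma^{1/(d+1)}$ achieves $|z_k| \lesssim b$ for all $k$, and $|x_s| \le b$ at the start of each period. This holds whenever $x_0$ and all noise terms have norm at most $\gamma$.
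\end{lemma}

\begin{proof}
Put $e_k = x_k-y_k$ and $\sigma = \gamma b^{-d} + b^2$. For $\Lambda \ge 1$ and $b \le 1$, we have $\gamma \le \sigma \le 2b$. The constants in this proof do not depend on $\Lambda$. Suppose that $|x_s| \le b$ and $|e_s| \le b$. Since $\boldsymbol\eta = Z(x_s,b) + \order{\gamma}$, integration of~\eqref{eq:pulse} from $0$ to $x_s$ gives
\[
Y_b \left( \boldsymbol\eta - Z(0,b) \right) = \Pi A^q x_s + \order{\sigma} .
\]
All variables of this period are therefore $\order{b}$, and each step of~\eqref{eq:system} differs from the noise-free linearization by $\order{\sigma}$. The linear response to $\mathbf a$ ends at zero, so that
\[
x_{s+q} = A^q x_s + \order{\sigma} , \qquad e_{s+q} = (I-\Pi)A^q e_s + \order{\sigma} .
\]
In the rest of the period, $e_{k+1} = Ae_k + \order{\sigma}$ and $x_{k+1} = (A+BK)x_k - BKe_k + \order{\sigma}$. By~\eqref{eq:period},
\[
|e_{s+\tau}| \le \tfrac12 |e_s| + \order{\sigma} , \qquad |x_{s+\tau}| \le \tfrac12 |x_s| + \order{|e_s| + \sigma} .
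\]
Starting from $|x_0| = |e_0| \le \gamma$, these inequalities bound $|x_s|$ and $|e_s|$ by $c\sigma$, for a constant $c$, as long as they apply. We have $\sigma/b = \Lambda^{-(d+1)} + b$. Choosing first $\Lambda$ large and then $\gamma$ small gives $c\sigma \le b$, which closes the induction.
\end{proof}

For the lower bound, we return to the scales~\eqref{eq:scales}. The size of a trajectory on the window that starts at time $s$ is measured by
\[
S_s = \sum_{k=0}^{n-1} \frac{|z_{s+k}|^2}{b_k^2} + \frac{|x_{s+n}|^2}{b^2} , \qquad 0 \le s \le N-n .
\]
The weights decay geometrically into the past. Hence Assumption~\ref{ass:system} implies
\begin{equation}
\label{eq:windows}
b^2 \sum_{s=0}^{N-n} S_s \;\lesssim\; \sum_{k=0}^{N-1} |z_k|^2 + |x_N|^2 \;\lesssim\; \sum_{k=0}^{N-1} l(z_k) + m(x_N) .
\end{equation}

\begin{lemma}
\label{lem:smallball}
Let $d \ge 1$ and $\varrho_d>1$. For small $\gamma$, every causal controller satisfies
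\[
\mathbb P\{ S_s \le \varepsilon^2 \} \lesssim \varepsilon \qquad \text{for all } s \text{ and all } \varepsilon>0 .
\]
\end{lemma}

\begin{proof}
By conditioning on the seed, we may assume that the controller is deterministic. Suppose first that the densities $p_0$, $p_w$, and $p_v$ of $x_0$, $w_k$, and $v_k$ are smooth, are supported in the ball of radius $2\gamma$, and have gradients with $L^1$ norm $\order{1/\gamma}$. The states and measurements have the joint density
\[
p = p_0(x_0) \prod_{k<s+n} p_w\big(x_{k+1} - f(x_k,u_k)\big) \, p_v\big(\eta_k - h(x_k)\big) .
\]
If the measurements are held fixed, the inputs are fixed as well, and $p$ is a smooth function of the states.

Apply Lemma~\ref{lem:hidden} to $z_s,\ldots,z_{s+n-1}$, and regard $\xi = (\xi_0,\ldots,\xi_n)$ as a vector field in the variables $x_s,\ldots,x_{s+n}$. Fix $\delta \le \delta_0$ so small that $\theta^\tr\xi_n \ge \frac12$ whenever $S_s < \delta^2$. Let $\chi$ be a fixed smooth function of $S_s$ with values in $[0,1]$ that equals one for $S_s \le \delta^2/4$ and zero for $S_s \ge \delta^2/2$. Put $\zeta = \theta^\tr x_{s+n}/(\varepsilon b)$. The field $\arctan(\zeta) \, \chi p \, \xi$ is smooth with compact support, so its divergence integrates to zero. After integration over the measurements and the earlier states, this yields
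\begin{equation}
\label{eq:parts}
\frac{1}{\varepsilon b} \, \E\left\{ \frac{\chi \, \theta^\tr \xi_n}{1+\zeta^2} \right\}
= - \E\left\{ \arctan(\zeta) \Big( \operatorname{div}(\chi\xi) + \chi \, \xi \cdot \nabla \log p \Big) \right\} .
\end{equation}
Here we have used that $\nabla p$ vanishes wherever $p$ does.

The derivative of $\chi$ with respect to each state is $\order{1/b}$. By the first statement of Lemma~\ref{lem:hidden}, we get $|\operatorname{div}(\chi\xi)| \lesssim b^{-1}\sum_k \kappa^{k-n} \lesssim 1/b$. Next,
\[
\xi \cdot \nabla \log p = \lambda^\tr \xi_0 + \sum_{k=0}^{n-1} \Big( \nabla\log p_w(w_{s+k})^\tr (\xi_{k+1} - A_{s+k}\xi_k) - \nabla\log p_v(v_{s+k})^\tr C_{s+k}\xi_k \Big) ,
\]
where $\lambda = \nabla\log p_w(w_{s-1})$ for $s \ge 1$ and $\lambda = \nabla\log p_0(x_0)$ for $s=0$. Each logarithmic gradient has expected norm $\order{1/\gamma}$. Wherever $\chi p \ne 0$, the deterministic bounds of Lemma~\ref{lem:hidden} apply to the factors that multiply these gradients. Therefore
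\[
\E\left\{ \chi \, |\xi \cdot \nabla\log p| \right\} \lesssim \frac{b^d}{\gamma} = \frac1b ,
\]
and the right-hand side of~\eqref{eq:parts} is $\order{1/b}$. The integrand on the left is nonnegative. For $\varepsilon \le \delta/2$, it is at least $\frac14$ on the event $S_s \le \varepsilon^2$. This proves the claim for such $\varepsilon$, and for larger $\varepsilon$ it is trivial.

For general densities of bounded variation, apply this bound to their mollifications. These have the three properties assumed above, with uniform constants, and converge in $L^1$. The event $S_s \le \varepsilon^2$ is a fixed measurable set of values of finitely many noise variables, so its probability converges.
\end{proof}

We can now state the first main result.

\begin{theorem}
\label{thm:loss}
Let Assumptions~\ref{ass:system} and~\ref{ass:noise} hold, let $d$ be an integer, and let $\gamma$ be sufficiently small.
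\begin{enumerate}
\item If $d \ge 0$ and $\varrho_{d+1}<1$, then one causal controller achieves
\[
\Delta^* \lesssim N\gamma^{\frac2{d+1}}
\]
for all $N \ge 1$ and every realization of the noise.
\item If $d \ge 1$ and $\varrho_d>1$, then there are constants $c_0,c_1,c_2>0$ such that, for all $N \ge c_0\log(1/\gamma)$ and $\varepsilon>0$, every causal controller satisfies
\[
\mathbb P\left\{ \Jcl \le c_1 \varepsilon^2 N\gamma^{\frac2{d+1}} \right\} \le c_2\varepsilon
\qquad \text{and} \qquad
\E\{\Delta^*\} \gtrsim N\gamma^{\frac2{d+1}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:controller}, because $J^* \ge 0$ and the costs are $\order{|z|^2}$ near the origin.

For the second statement, choose $c_0$ such that $N \ge 2n$. By Lemma~\ref{lem:smallball} and Markov's inequality, the probability that at least half of the $N-n+1$ windows have $S_s \le \varepsilon^2$ is $\order{\varepsilon}$. Outside this event,~\eqref{eq:windows} gives $\Jcl \gtrsim \varepsilon^2 N b^2$. This is the bound in probability. A fixed small $\varepsilon$ now yields $\E\{\Jcl\} \gtrsim Nb^2$. The bound on the loss follows from~\eqref{eq:Jstar}, since $\gamma^2/b^2$ tends to zero for $d \ge 1$.
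\end{proof}

\begin{corollary}
\label{cor:classification}
Let Assumptions~\ref{ass:system} and~\ref{ass:noise} hold, and suppose that $(A,C)$ has no unobservable eigenvalue on the unit circle. Let $d$ be the order of detectability.
\begin{enumerate}
\item If $d=0$ and $\gamma$ is small, then $\mathcal D_N \lesssim N\gamma^2$, and the remainder in Proposition~\ref{prop:short} is $\order{\gamma^3}$ uniformly in $k$ and $N$.
\item If $1 \le d < \infty$, $\gamma$ is small, and $N \ge c_0\log(1/\gamma)$, then $\mathcal D_N \asymp N\gamma^{2/(d+1)}$.
\item If $d = \infty$, then $\gamma^{-p} \liminf_{N\to\infty} \mathcal D_N/N \to \infty$ as $\gamma \to 0$, for every $p>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\mathcal N_j \subseteq \mathcal N_1$, we have $\varrho_j \ne 1$ for all $j \ge 1$. Hence $\varrho_j>1$ for all integers $1 \le j \le d$, and the bounds on $\mathcal D_N$ follow from Theorem~\ref{thm:loss}. In the third case, we apply it to an integer $j \ge 1$ with $2/(j+1)<p$. If $d=0$, the pair $(A,C)$ is detectable. As $W$ and $V$ are positive definite, the gains $L_k$ converge to a gain with stable error dynamics~\cite{AM}, so that $\Gamma_k$ is bounded.
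\end{proof}

\begin{Remark}
The condition $\varrho_d>1$ cannot be relaxed to $\varrho_d \ge 1$. The scalar system with $f(x,u) = (1+u^{(2)})x + u^{(1)}$ and $h(x) = x^{d+1}$, $d \ge 1$, has order $d$ and $\varrho_d = 1$. The constant input $u = (0,-\gamma^{2/3})$ gives $\E\{|z_k|^2\} \lesssim \gamma^{4/3}$ without using any measurement. For a quadratic cost, the loss is thus much smaller than $N\gamma^{2/(d+1)}$.\hfill$\diamond$
\end{Remark}

\section{Self-Reflective Model Predictive Control}
\label{sec:sr}

This section shows that the trace formula reproduces the orders of Theorem~\ref{thm:loss}. We consider the deterministic problem
\begin{equation}
\label{eq:sr}
\begin{aligned}
\JSR_N \;=\; \inf_{x,u,\Sigma} \;\; & \sum_{k=0}^{N-1} \Big\{ l(x_k,u_k) + \tfrac12 \Tr(\Phi_k\Sigma_k) \Big\} + m(x_N) \\
\text{s.t.} \;\; & x_0 = 0 , \quad x_{k+1} = f(x_k,u_k) , \quad u_k \in \mathbb U , \quad \text{and \eqref{eq:forward}} .
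\end{aligned}
\end{equation}
It is the self-reflective problem of~\cite[Section~7]{HTLV}, except that the weights $\Phi_k$ are those of the steady state, given by~\eqref{eq:backward}. The variances depend on the trajectory, and no bound on the excitation is imposed.

\begin{theorem}
\label{thm:sr}
Let Assumptions~\ref{ass:system} and~\ref{ass:noise} hold, and let $d \ge 1$ satisfy $\varrho_{d+1} < 1 < \varrho_d$. Then there is a constant $c_0$ such that
\[
\JSR_N \;\asymp\; N\gamma^{\frac2{d+1}} \;\asymp\; \mathcal D_N
\]
for all sufficiently small $\gamma$ and all $N \ge c_0\log(1/\gamma)$.
\end{theorem}

\begin{proof}
The second relation is Theorem~\ref{thm:loss}. For the upper bound on $\JSR_N$, take the trajectory that the controller of Lemma~\ref{lem:controller} generates from $x_0=0$ without noise. Its nominal cost is $\order{Nb^2}$, and $A_k = A + \order{b}$. For the linearization along this trajectory, consider the following linear estimator. It propagates its estimate $y_k$ with the matrices $A_k$. At the time $s+q$, it adds $Y_b(\boldsymbol\eta - \partial_x Z(x_s,b) y_s)$, where $\boldsymbol\eta$ now collects the measurements of the linearized system. By~\eqref{eq:pulse}, its error satisfies
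\[
e_{s+\tau} = \left( A^{\tau-q}(I-\Pi)A^q + \order{b} \right) e_s + \order{\gamma b^{-d}} .
\]
By~\eqref{eq:period}, the error is $\order{\gamma b^{-d}} = \order{b}$ at the start of each period, and hence at all times. Since $\Sigma_k$ is the least error variance of a linear estimator, $\Tr(\Sigma_k) \lesssim b^2$. This gives $\JSR_N \lesssim N\gamma^{2/(d+1)}$.

For the lower bound, we use the scales~\eqref{eq:scales}. Consider any feasible trajectory and a window with $S_s < \delta^2$, where $\delta \le \delta_0$ is chosen below. Let $\xi_0,\ldots,\xi_n$ be given by Lemma~\ref{lem:hidden}. We have $|\Sigma_s^{-1}| \lesssim \gamma^{-2}$, because $\Sigma_s \succeq W$ for $s \ge 1$. Repeated use of~\eqref{eq:arrival} gives
\[
|\xi_k|^2_{\Sigma_{s+k}^{-1}} \lesssim \gamma^{-2} \Big( |\xi_0|^2 + \sum_{j<n} r_j^2 \Big) \lesssim \frac{b^{2d}}{\gamma^2} = \frac1{b^2} \qquad (0 \le k \le n) .
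\]
By the Cauchy--Schwarz inequality, this implies $\Sigma_{s+k} \succeq c\, b^2 \xi_k\xi_k^\tr$ for a constant $c>0$.

It remains to show that the weights do not annihilate these directions. For the vectors $\xi_k^\circ = A^{k-n}\theta$, the last equation in~\eqref{eq:backward} and $l_{xx} \succeq 0$ give the telescoping bound
\[
\sum_{k=n-p}^{n-1} |\xi_k^\circ|^2_{\Phi_{s+k}} \;\ge\; |\theta|^2_{P_{s+n}} - |A^{-p}\theta|^2_{P_{s+n-p}} .
\]
For a fixed, sufficiently large integer $p$, the right-hand side is bounded below by a positive constant. We have $p \le n$ for small $\gamma$. By the first statement of Lemma~\ref{lem:hidden}, half of this lower bound remains valid with $\xi_k$ in place of $\xi_k^\circ$ if $\delta$ is small. Thus every window, whether or not $S_s<\delta^2$, satisfies
\[
b^2 S_s + \sum_{k=n-p}^{n-1} \Tr(\Phi_{s+k}\Sigma_{s+k}) \gtrsim b^2 .
\]
We sum over $s$ and use~\eqref{eq:windows}. Each trace is nonnegative and is counted at most $p$ times. For $N \ge 2n$, the objective of~\eqref{eq:sr} is therefore $\gtrsim Nb^2$.
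\end{proof}

\begin{Remark}
Problem~\eqref{eq:sr} uses only the variances of the noise and first order information along one trajectory. In contrast, $\mathcal D_N$ is an infimum over all nonlinear and adaptive controllers. Under the conditions of Theorem~\ref{thm:sr}, neither adaptive excitation nor exact nonlinear filtering improves on the value of the trace formula by more than a constant factor.\hfill$\diamond$
\end{Remark}

\section{Case Study}
\label{sec:case}

For the system~\eqref{eq:example}, we have $A = \mathrm{diag}(1+\beta,1-\beta)$, $B = \beta I$, and $C = (0,1)$. The space $\mathcal N_1$ is the first coordinate axis, so that $\varrho_1 = 1+\beta$. After one step, the derivative of the output with respect to $x^{(1)}$ is $\beta u^{(2)}$. Hence $\mathcal N_2 = \{0\}$ and $d=1$. For any cost as in Assumption~\ref{ass:system}, both $\mathcal D_N$ and $\JSR_N$ have order $N\gamma$ on the horizons of Theorem~\ref{thm:sr}.

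The stage cost in~\cite{HTLV} is $\beta(|x^{(1)}|^2 + |u|^2)$ and does not penalize $x^{(2)}$. If $\mathbb U$ is bounded and $m$ is as in Assumption~\ref{ass:system}, the relation $\mathcal D_N \asymp N\gamma$ holds for this cost as well. Indeed,
\[
|x^{(2)}_{k+1}| \le (1-\beta)|x^{(2)}_k| + \order{|x^{(1)}_k| + |u_k| + \gamma}
\]
implies $\sum_k |x_k^{(2)}|^2 \lesssim \Jcl + N\gamma^2$. Thus~\eqref{eq:windows} holds up to a negligible term $\order{N\gamma^2}$, while Lemmas~\ref{lem:controller} and~\ref{lem:smallball} do not involve the cost.

Higher orders arise if the signal passes through several stages that the input must open. For $d \ge 1$, consider the bilinear system with $d+1$ states that is given by
\[
f^{(1)}(x,u) = 2x^{(1)} + u^{(1)} , \qquad f^{(i+1)}(x,u) = u^{(2)}x^{(i)} \quad (1 \le i \le d) , \qquad h(x) = x^{(d+1)} .
\]
Its linearization is stabilizable. After $j \le d$ steps, the output is the initial value of $x^{(d+1-j)}$ times a product of $j$ inputs. The derivative of every later output with respect to the initial state involves only $x^{(1)}$ and contains $d$ such factors. Therefore $\mathcal N_j$ is spanned by the first $d+1-j$ unit vectors for $j \le d+1$, which gives $\varrho_d = 2$ and $\varrho_{d+1} = 0$. The optimal long-run loss per step has order $\gamma^{2/(d+1)}$.

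\section{Conclusions}
\label{sec:concl}

This paper has extended the loss analysis behind self-reflective MPC to long horizons at steady states that are not detectable. Under Assumptions~\ref{ass:system} and~\ref{ass:noise}, and without unobservable eigenvalues on the unit circle, the order of detectability $d$ decides what happens for small noise. For $d=0$, the second order expansion holds uniformly in time. For $1 \le d < \infty$, the optimal loss per step has order $\gamma^{2/(d+1)}$, and the self-reflective objective with steady-state weights has the same order. For $d=\infty$, no positive power of $\gamma$ bounds the long-run loss per step. The leading constants and the stability of the receding horizon implementation are not settled here.

\end{document}
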